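\documentclass[floatfix,notitlepage,aps,nofootinbib,tightenlines,11pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\KK}{\mathbf{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand\thesection{\arabic{section}}

\begin{document}

\title{Optimally sharp temporal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bank of leaky integrators can be read out as a set of weighted averages of
the past, each smeared in proportion to its age. The decay rates are usually
placed in a geometric progression. We ask how small the smear can be and which
rates make it smallest. If $N$ integrators must supply nonnegative averaging
windows at all lags between $1$ and $R$, the least relative smear is
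$(\pi M(R)+o(1))/N$. We compute $M(R)$ exactly in terms of theta functions; in
particular $\pi M(R)=\ln 16R+O(1/R)$. The optimal rates condense onto exactly
$\lceil M(R)^2/2\rceil$ distinct values. Their number increases when $R$ passes
$5.83,\ 33.97,\ 137.9,\dots$, the inverse squares of the singular moduli of
even index. On a geometric grid of ratio $1+c$ the least smear is asymptotic to
$c$, whereas the discretized inverse Laplace transform of Shankar and Howard
cannot do better than about $\sqrt c$ at any order.
\end{abstract}

\maketitle

\section{Introduction}

A learner with finitely many memory nodes cannot know exactly when each past
event occurred. Shankar and Howard \cite{SH} argued that it should accept an
error proportional to the age of the event, and they built a self sufficient
memory that does so. The signal drives leaky integrators whose decay rates form
a geometric progression of ratio $1+c$. A discretized $k$-th derivative across
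the rates turns their activities into averages of the signal around different
past moments. The relative width of these averages, the smear, is then to be
matched to the spacing $c$ by a choice of $k$.

In that construction both the rates and the readout are fixed in advance. Here
we free both and ask the following question. If $N$ leaky integrators must
supply an average of the past around every lag in a given range, what is the
least relative smear they can guarantee, and where should their rates lie?

Since the same relative accuracy is demanded at every lag, one might expect a
geometric progression to be best. We show that for large $N$ (i) the smear at
each lag is governed by one explicit function of the rates, (ii) the best rates
gather into finitely many modules, each holding a positive fraction of the
nodes, and (iii) the least smear and the number of modules can be found exactly
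for every range of lags. For lags spanning three decades there are five
modules, and the smear is about $9.68/N$.

Section~2 states the results and bounds the smear of an arbitrary bank from
below. Section~3 constructs a readout that attains the bound, which reduces the
choice of rates to a covering problem. Section~4 solves that problem. Section~5
compares the outcome with the memory of \cite{SH}, and section~6 relates it to
other work.

\section{Optimal Smear-Capacity tradeoff}

A \emph{bank} is a list of decay rates $s_1,\dots,s_N>0$. A \emph{readout} is a
real function $w(u)$, $u\ge0$, with Laplace transform $P(p)/\prod_j(p+s_j)$ for
a polynomial $P$ of degree less than $N$. For distinct rates these are the
combinations of the $e^{-s_ju}$. In general they include every linear readout
of a linear network with eigenvalues $-s_j$. All of them can be obtained from
the chain
\begin{equation}
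\dot x_j=-s_jx_j+\sqrt{2s_j}\Big(f-\sum_{i<j}\sqrt{2s_i}\,x_i\Big)
\label{eq:chain}
\end{equation}
driven by the signal $f$, whose impulse responses $r_1,\dots,r_N$ form the
classical orthonormal basis of the readouts in $L^2(0,\infty)$ \cite{Walsh}.

A \emph{window} is a readout with $w\ge0$ and $\int w=1$, so that it computes a
true average of the past. The \emph{smear} of the bank at lag $t$ is defined by
\begin{equation}
\sigma(t)^2=\inf_{\text{windows }w}\int_0^\infty\Big(\frac ut-1\Big)^2w(u)\,du .
\label{eq:smear}
\end{equation}
Let $\sigma^*(N,R)$ be the infimum of $\sup_{1\le t\le R}\sigma(t)$ over all
banks of $N$ nodes.

Put $\ell=\frac12\ln R$. Call a positive measure $\nu$ on the real line a
\emph{cover} if
\begin{equation}
\int\sech(x-y)\,d\nu(y)\ge1\qquad\text{for }|x|\le\ell ,
\label{eq:cover}
\end{equation}
and let $M=M(R)$ be the least mass of a cover. We shall see that exactly one
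cover $\nu_R$ has this mass. Clearly $M(1)=1$ and $\nu_1=\delta_0$.

\begin{theorem}
For each $R\ge1$, $N\sigma^*(N,R)\to\pi M(R)$ as $N\to\infty$. For any sequence
of banks attaining this limit, the measures with mass $M/N$ at each of the
points $\ln(s_jM\sqrt R/N)$ converge weakly to $\nu_R$.
\end{theorem}

To give $M(R)$ we need the Jacobi theta constants
$\vartheta_2,\vartheta_3,\vartheta_4$ with nome $e^{i\pi\tau}$. Let $e_n=1$ for
even $n$ and $e_n=0$ for odd $n$, and consider the arcs
\begin{equation}
Z_n=\{\tau:\ |\tau-e_n|^2=n,\ \ 0\le\RE\tau\le1,\ \ \IM\tau>0\},\qquad n\ge2 .
\end{equation}
They join into a zigzag path $Z$ with corners
$i,\ 1+i\sqrt2,\ i\sqrt3,\ 1+i\sqrt4,\dots$

\begin{theorem}
For each $R\ge1$ exactly one $\tau\in Z$ satisfies
$|\vartheta_4(\tau)/\vartheta_2(\tau)|^4=R$. If it lies on $Z_n$, then
\begin{equation}
M(R)=\IM\Big[(\tau-e_n)\,\vartheta_3(\tau)^2\big/\,\overline{\vartheta_3(\tau)^2}\Big].
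\label{eq:M}
\end{equation}
The optimal cover $\nu_R$ consists of exactly $\lceil M(R)^2/2\rceil$ atoms.
\end{theorem}

Each atom is a module of nodes with asymptotically equal rates. At the corners
of $Z$ the constant $\vartheta_3$ is real, so $M=\sqrt n$ at the corner of
height $\sqrt n$. Let $\kappa_n=(\vartheta_2/\vartheta_3)^4(i\sqrt n)$ be the
square of the $n$-th singular modulus \cite{BB}. The range at that corner is
$R=1/\kappa_n$ for even $n$ and $R=1/\kappa_n-1$ for odd $n$. Thus the largest
range whose optimal bank has $m$ modules is $1/\kappa_{2m}$.
\begin{center}
\begin{tabular}{l|ccccc}
modules & 1 & 2 & 3 & 4 & 5\\ \hline
largest $R$ & $\ 3+2\sqrt2\ $ & $\ 17+12\sqrt2\ $ & $\ 137.9\ $ & $\ 452.3\ $ & $\ 1290.0\ $\\
$\lim N\sigma^*$ at that $R$ & $\pi\sqrt2$ & $2\pi$ & $\pi\sqrt6$ & $\pi\sqrt8$ & $\pi\sqrt{10}$
\end{tabular}
\end{center}
For large $R$ the expansions
$(\vartheta_4/\vartheta_2)^4=e^{-i\pi\tau}/16+O(1)$ and $\vartheta_3=1+O(1/R)$
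give $\pi M=\ln16R+O(1/R)$. The number of modules therefore grows like
$(\ln R)^2/2\pi^2$.

\subsection{Deriving a bound on the smear}

The rates enter through the all-pass filter with the same poles and through its
group delay,
\begin{equation}
B(p)=\prod_j\frac{s_j-p}{s_j+p},\qquad
g(\omega)=\sum_j\frac{2s_j}{s_j^2+\omega^2}
=\frac1\omega\sum_j\sech\Big(\ln\frac{\omega}{s_j}\Big).
\label{eq:g}
\end{equation}
The function $g$ decreases for $\omega>0$, and
$B(i\omega)=\exp(-i\int_0^\omega g)$. If $\RE p=-x<0$, then
$|B(p)|^2=\prod_j(1+4s_jx/|s_j+p|^2)$, so
\begin{equation}
|B(p)|\le\exp\Big(x\sum_j\frac{2s_j}{|s_j+p|^2}\Big).
\label{eq:B}
\end{equation}
Informally, the bank retains frequency $\omega$ for a time $g(\omega)$. A window
at lag $t$ can then use only frequencies with $g(\omega)\ge t$.

The width of a probability density with limited bandwidth was determined by
Bohman \cite{Bohman}. \emph{If the Fourier transform of a probability
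distribution vanishes outside $(-1,1)$, its second moment is at least $\pi^2$.}
Indeed, if its density $\Phi$ has a finite second moment, Poisson summation
expresses $\int(y^2-\pi^2)\Phi(y)dy$ as $2\pi$ times the sum of the integrand
over the odd multiples of $\pi$. The bound is approached by Schwartz densities
$\Phi\propto|\hat h|^2$, with $h\in C_c^\infty(-\frac12,\frac12)$ close to
$\cos\pi\eta$ in $H^1$.

\begin{lemma}
For each $\eps\in(0,1)$ there is an $\Omega_0$ such that, for every bank, the
conditions $\omega t\ge\Omega_0$ and $g(\omega)\le(1-\eps)t$ imply
$\sigma(t)\ge(1-\eps)\pi/\omega t$.
\end{lemma}

To prove this, scale time so that $t=1$. If the lemma fails, there is a sequence
of banks with $\omega\to\infty$ and $g(\omega)\le1-\eps$, and of random lags $T$
distributed according to windows, such that
$\omega^2\langle(T-1)^2\rangle\le(1-\eps)^2\pi^2$. Along a subsequence
$\omega(T-1)$ converges in law to a variable $V$ with
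$\langle V^2\rangle<\pi^2$. Let $W(p)$ be the Laplace transform of the window.
Fix $\eta\ge1$ and put $H(p)=e^{i\eta\omega}W(i\eta\omega+p)$. For $\RE p\ge0$
we have $|H|\le1$ and
\[
H(p)=\big\langle e^{-i\eta\omega(T-1)}e^{-pT}\big\rangle
\longrightarrow\big\langle e^{-i\eta V}\big\rangle\,e^{-p}.
\]
The quotient $W/B$ is analytic in the left half plane, vanishes at infinity, and
has modulus at most $1$ on the imaginary axis. Hence $|W|\le|B|$ in that half
plane. By eq.~\ref{eq:B}, for $\RE p=-x<0$ and $|p|<\omega$,
\[
|H(p)|\le\exp\big[x(1-\eps)(1-|p|/\omega)^{-2}\big].
\]
Vitali's theorem now extends the convergence to the whole plane. So
$|\langle e^{-i\eta V}\rangle|\,e^x\le e^{(1-\eps)x}$ for all $x>0$, and
$\langle e^{-i\eta V}\rangle=0$ for every $\eta\ge1$. This contradicts Bohman's
inequality.

\section{Constructing a maximally sharp memory}

Lemma 1 can be matched by projecting a band limited window onto the readouts.
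The projection may have small negative ripples, and one slow node is enough to
fill them.

\begin{lemma}
For each $\eps\in(0,1)$ and $C>1$ there is an $\Omega_0$ with the following
property. Suppose that $\omega t\ge\Omega_0$, that the rates in
$[\omega/C,C\omega]$ contribute at least $(1+\eps)t$ to $g(\omega)$, and that
the bank has a rate $s_0\in[1/Ct,C/t]$. Then $\sigma(t)\le(1+\eps)\pi/\omega t$.
\end{lemma}

\subsection{The readout}

Take $t=1$ again; implied constants may depend on $\eps$ and $C$. Form $B$ and
$g$ from rates in $[\omega/C,C\omega]$ only, discarding nodes until
$1+\eps\le g(\omega)\le3$. Then $O(\omega)$ nodes remain. Fix a Schwartz
probability density $\Phi$ with $\hat\Phi$ supported in $[-1,1]$ and second
moment below $(1+\eps)^2\pi^2$. Our target is $w_0(u)=\omega\Phi(\omega(u-1))$.
Define
\begin{equation}
W(p)=\frac1{2\pi}\int_{-\omega}^{\omega}e^{-iy}\,\hat\Phi(y/\omega)\,
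\frac{1-B(p)/B(iy)}{p-iy}\,dy .
\label{eq:W}
\end{equation}
For each $y$ the fraction is a strictly proper rational function with
denominator $\prod_j(p+s_j)$, and the values at $\pm y$ are conjugate for real
$p$. So $W$ is the transform of a readout $w$. For $\RE p>0$, eq.~\ref{eq:W}
says that $W=\mathcal Lw_0-B\,\mathcal L\rho$, where $\mathcal L$ is the Laplace
transform over $u\ge0$ and
\[
\rho(u)=\frac\omega{2\pi}\int_{-1}^1\hat\Phi(\eta)\,e^{i\omega\Psi(\eta)}d\eta,
\qquad \Psi(0)=0,\quad\Psi'(\eta)=u-1+g(\omega\eta).
\]
Here $\Psi'\ge u+\eps$, and each higher derivative of $\Psi$ is $O(1)$. Ten
integrations by parts give $\rho(u)=O(\omega^{-9}(1+u)^{-1})$ for $u\ge0$. By
eq.~\ref{eq:chain}, $\pm B$ is the transform of
$\delta-\sum_j\sqrt{2s_j}\,r_j$, and the sum has $L^2$ norm $O(\omega)$.
Therefore
\begin{equation}
\sup_{u\ge0}|w(u)-w_0(u)|=O(\omega^{-8}).
\label{eq:near}
\end{equation}

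To control the tail, invert eq.~\ref{eq:W} along the boundary of the rectangle
$-2C\omega\le\RE p\le-2C$, $|\IM p|\le\omega$. There $|s_j+p|\ge\omega/2C$, so
eq.~\ref{eq:B} gives $|W(p)|=O(\omega)e^{C_1|\RE p|}$ for a constant $C_1$.
Hence
\begin{equation}
w(u)=O(\omega^2e^{-2Cu})\qquad\text{for }u\ge C_1 .
\label{eq:far}
\end{equation}
Since $w_0$ is nonnegative and decays rapidly, taking geometric means of
eqs.~\ref{eq:near} and \ref{eq:far} yields, for all $u\ge0$,
\[
w(u)\ge-O(\omega^{-3})e^{-Cu},\qquad |w(u)-w_0(u)|=O(\omega^{-3})(1+u)^{-4}.
\]
Adding a multiple $O(\omega^{-3})$ of $e^{-s_0u}$ makes $w$ nonnegative. The
result has mass $1+o(1)$, and its second moment about $u=1$ is at most
$\omega^{-2}\int y^2\Phi+O(\omega^{-3})$. Normalizing it proves Lemma 2.

\subsection{From banks to covers}

We now deduce Theorem 1. We use that the optimal cover is unique and is a finite
sum $\sum_ja_j\delta_{y_j}$, which is shown at the start of section~4.

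Put $\Omega=N/((1+2\eps)M)$. Give the rate $\Omega e^{y_j}/\sqrt R$ to
$\lfloor(N-1)a_j/M\rfloor$ nodes, and the rate $1$ to the remaining nodes. For
$1\le t\le R$ and $\omega=\Omega/t$, eqs.~\ref{eq:cover} and \ref{eq:g} give
$\omega g(\omega)\ge N/M-O(1)\ge(1+\eps)\Omega$, even without the nodes of rate
$1$. Lemma 2 shows that $\sigma(t)\le(1+\eps)(1+2\eps)\pi M/N$ on the whole
range once $N$ is large. The argument is unaffected if the rates are perturbed
slightly to make them distinct.

Conversely, suppose that $\sup_{1\le t\le R}\sigma(t)<\pi M'/N$, with $M'$ fixed
and $N$ large. Put $\Omega=(1-\eps)N/M'$. At $\omega=\Omega/t$ the conclusion of
Lemma 1 fails, so $g(\omega)>(1-\eps)t$ for $1\le t\le R$. By eq.~\ref{eq:g},
\[
\frac1{(1-\eps)\Omega}\sum_j\delta_{\ln(s_j\sqrt R/\Omega)}
\]
is a cover, and hence $M\le M'/(1-\eps)^2$. This proves that
$N\sigma^*\to\pi M$. For banks attaining the limit we may let $\eps\to0$ and
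$M'\to M$ slowly with $N$. Because $\sech$ vanishes at infinity, every vague
limit of these covers is a cover of mass at most $M$, and so equals $\nu_R$. No
mass is lost, so the convergence is weak.

\section{Optimal placement of the nodes}

Let $R>1$. We first show that the optimal cover and its dual satisfy one
algebraic identity. That identity describes a point moving on a family of
elliptic curves. Two applications of Cauchy's theorem then give the number of
atoms and their total mass, without our having to locate them.

\subsection{Finitely many modules}

The problem dual to eq.~\ref{eq:cover} is to maximize the mass of a positive
measure $\mu$ on $[-\ell,\ell]$ subject to $\sech*\mu\le1$ on the real line.
Apply the minimax theorem to the kernel $\sech(x-y)$ on $[-\ell,\ell]^2$,
noting that $\sech*\mu$ decreases away from that interval. It gives optimal
measures $\nu$ and $\mu$, both of mass $M$, and we may take them even. Write
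$F=\sech*\nu$ and $G=\sech*\mu$. Since $M\le\int F\,d\mu=\int G\,d\nu\le M$, any
optimal pair has $F=1$ on the support of $\mu$ and $G=1$ on the support of
$\nu$. Both functions are analytic and vanish at infinity, so the supports are
finite:
\[
\nu=\sum_{j=1}^{m}a_j\delta_{y_j},\qquad \mu=\sum_{i=1}^{m'}b_i\delta_{x_i}.
\]
We have $G'<0$ on $[\ell,\infty)$. Thus $|y_j|<\ell$, and then $F'<0$ on
$[\ell,\infty)$ too.

As a rational function of $e^x$, $1-G$ has at most $2m'$ real zeros, and it
vanishes doubly at each $y_j$. So $m\le m'$. Likewise $1-F$ has at most $2m$
real zeros. It has one in $[\ell,\infty)$ and one in $(-\infty,-\ell]$, and its
zeros in $(-\ell,\ell)$ are at least double, so at most $m-1$ points of
$(-\ell,\ell)$ are zeros. It follows that $\pm\ell$ are atoms of $\mu$ and that
\begin{equation}
m'=m\quad\text{or}\quad m'=m+1 .
\label{eq:mm}
\end{equation}

A nontrivial combination of $r$ translates of $\sech$ has at most $r-1$ real
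zeros, counted with multiplicity. Any optimal cover lives on the at most $m'$
points where $G=1$, and its transform agrees with $F$ at the $m'$ points $x_i$.
So $\nu$ is unique. Any optimal dual measure lives on the at most $m+1$ points
where $F=1$, and its transform agrees doubly with $G$ at the $m$ points $y_j$.
So $\mu$ is unique as well. Limits of optimal pairs are optimal, so both
measures depend continuously on $R$. Finally $M(R)$ is strictly increasing,
since the unique optimal cover has $F<1$ beyond $\ell$.

\subsection{An algebraic identity}

Define the odd functions $X(x)=\sum a_j\csch(x-y_j)$ and
$Y(x)=\sum b_i\csch(x-x_i)$. Then $X(x+i\pi/2)=-iF(x)$ and
$G(x+i\pi/2)=-iY(x)$. Consider
\begin{equation}
\lambda(x)=(1+X^2)(1-G^2),\qquad\text{for which}\qquad
\lambda(x+i\pi/2)=(1-F^2)(1+Y^2).
\label{eq:lambda}
\end{equation}
This function is even, rational in $e^{2x}$, and tends to $1$ at infinity. The
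double zeros of $1-G$ cancel the poles of $X^2$. The zeros of $1-F$ cancel the
poles of $Y^2$, except that simple poles may survive at $\pm\ell$. Hence, for
some real $\beta$,
\begin{equation}
\lambda(x)=\frac{\sinh^2x+\beta}{\sinh^2x+\cosh^2\ell}.
\label{eq:identity}
\end{equation}
Put $\lambda_1=\lambda(0)$ and $\lambda_2=\lambda(i\pi/2)$. The constraints on
$G$ and $F$ give $\lambda_1\ge0\ge\lambda_2$, that is, $0\le\beta\le1$. So we
can write
\[
\lambda_1=\sin^22a,\qquad\lambda_2=-\sinh^22b,\qquad
0\le a<\pi/4,\quad b\ge0,\quad \theta=a+ib\ne0 .
\]
Equation \ref{eq:identity} gives $(1-\lambda_1)/(1-\lambda_2)=\tanh^2\ell$, and
therefore
\begin{equation}
R=\frac{\cosh2b+\cos2a}{\cosh2b-\cos2a}=|\cot\theta|^2 .
\label{eq:R}
\end{equation}
Differentiating eq.~\ref{eq:identity} gives, wherever $\lambda$ is real and less
than $1$,
\begin{equation}
|dx|=\frac{\gamma\,d\xi}{2(1-\lambda)},\qquad
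d\xi=\frac{|d\lambda|}{\sqrt{|\lambda-\lambda_1||\lambda-\lambda_2|}},\qquad
\gamma=\cos2a\cosh2b .
\label{eq:dx}
\end{equation}

\subsection{Two contour integrals}

By eq.~\ref{eq:lambda} the point $(u,z)=(X,(1+X^2)G)$ lies on the curve
$z^2=(1+u^2)(1+u^2-\lambda)$, which is smooth for $\lambda\ne0,1$. For large
real $x$ put
\begin{equation}
U_j(x)=\int_0^{X(x)}\frac{u^{2j}\,du}{\sqrt{(1+u^2)(1+u^2-\lambda(x))}},
\qquad j=0,1 .
\end{equation}
Let $S$ be the half strip $\RE x>0$, $0<\IM x<\pi/2$. It is simply connected,
$\lambda$ maps it onto the upper half plane, and $X$ and $G$ are finite on it.
So $U_0$ and $U_1$ continue analytically over $S$. As $\RE x\to\infty$ the ratio
$X/\sqrt{1-\lambda}$ tends to a positive constant. The path of integration can
be kept straight there, and both $(1-\lambda)U_0$ and $U_1$ decay exponentially.

We need the boundary values on the three edges of $S$. Let $K(\lambda)$ and
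$E(\lambda)$ be the complete elliptic integrals
$\int_0^{\pi/2}(1-\lambda\sin^2\alpha)^{\mp1/2}d\alpha$, and for $\lambda<0$ let
\[
P_j(\lambda)=\int_0^1\frac{v^{2j}\,dv}{\sqrt{(1-v^2)(1-\lambda-v^2)}} .
\]

\paragraph{Lower edge:}
Write $X=\tan\varphi$ with $\varphi(+\infty)=0$, so that
$G^2=1-\lambda\cos^2\varphi$. Then
\begin{equation}
U_0=\int_0^\varphi(1-\lambda\cos^2\alpha)^{-1/2}d\alpha,\qquad
U_1=XG-\int_0^\varphi(1-\lambda\cos^2\alpha)^{1/2}d\alpha .
\label{eq:lower}
\end{equation}
Both are real. The only singularities are simple poles of $U_1$, with residue
$a_j$ at $y_j$. Since $X$ is odd and has $m$ simple real poles with positive
residues, $\varphi(0)=m\pi/2$.

\paragraph{Upper edge:}
Write $x=x'+i\pi/2$ and $u=-iv$, so that
\[
U_j=(-1)^j\int_0^{F(x')}\frac{-i\,v^{2j}\,dv}{\sqrt{1-v^2}\,\sqrt{1-\lambda-v^2}} .
\]
For $x'>\ell$ we have $0<F<1$ and $\lambda>1$. The second root is negative
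imaginary, so $U_j$ is real. Now pass below the point $x'=\ell$, near which
$U_j=O(|\lambda|^{-1/2})$. The value $\lambda$ moves from $+\infty$ to $-\infty$
through the upper half plane, so the second root becomes positive. Since
$F'(\ell)<0$, the endpoint $F$ passes above $v=1$, beyond which the first root
is $-i\sqrt{v^2-1}$. Put $Y(x')=-\cot\psi$ with $\psi=0$ at $x'=\ell$, so that
$F^2=1-\lambda\sin^2\psi$. Substituting $v^2=1-\lambda\sin^2\alpha$ for $v>1$,
we obtain
\begin{equation}
U_j=(-1)^j\Big[\int_0^\psi(1-\lambda\sin^2\alpha)^{j-1/2}d\alpha-iP_j(\lambda)\Big].
\label{eq:upper}
\end{equation}
This continues to all of $0<x'<\ell$, where $\psi$ is real and $\lambda<0$.
Counting the poles of $Y$ gives $\psi=(m'-1)\pi/2$ at $x'=0$.

\paragraph{Left edge:}
Here $G$ and $iX$ are real and positive. The function $\lambda$ decreases from
$\lambda_1$ to $\lambda_2$ and vanishes at one point $x_*$ of the closed edge.
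Below $x_*$ we continue eq.~\ref{eq:lower} from $x=0$. Since $\tan\varphi$ is
imaginary and different from $\pm i$, the difference $\varphi-m\pi/2$ is
imaginary. On the segment from $m\pi/2$ to $\varphi$ the function
$1-\lambda\cos^2\alpha$ is real, monotone, and positive at both ends. That
segment therefore contributes only to $\IM U_j$, as does $XG$. Above $x_*$ we
continue eq.~\ref{eq:upper} from $x=i\pi/2$ in the same way, using
$\cot\psi=-iG$ and $1-\lambda\sin^2\psi=(iX)^2$. We find
\begin{equation}
\RE U_0=m_\lambda K(\lambda),\qquad \RE U_1=-m_\lambda E(\lambda),\qquad
m_\lambda=\begin{cases}m,&\lambda>0,\\ m'-1,&\lambda<0.\end{cases}
\label{eq:left}
\end{equation}
One of $\varphi,\psi$ is analytic at $x_*$. This is clear if $x_*$ is a corner.
Otherwise $\lambda$ has a simple zero, so only one of $1+X^2$ and $1-G^2$
vanishes. Thus eq.~\ref{eq:lower} or eq.~\ref{eq:upper} holds in $S$ near $x_*$.
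Apart from a possible pole at $0$, already noted, the singularity there is at
worst the logarithmic one of $P_j$.

\medskip
Now integrate $(1-\lambda)U_0\,dx$ around $S$ and take imaginary parts. The
singularities at $x_*$ and $\ell+i\pi/2$ are integrable and small arcs around
them contribute nothing. By eqs.~\ref{eq:dx}, \ref{eq:upper} and \ref{eq:left},
\begin{equation}
\Pi\equiv\int_{\lambda_2}^{\lambda_1}m_\lambda K\,d\xi
-\int_{-\infty}^{\lambda_2}P_0\,d\xi=0 .
\label{eq:Pi}
\end{equation}
Do the same with $U_1\,dx$. The indentation at a pole $y_j>0$ contributes
$-i\pi a_j$, and that at a pole $y_j=0$ contributes $-i\pi a_j/2$. These add up
to $-i\pi M/2$, so
\begin{equation}
\pi M=\gamma\Big[\int_{\lambda_2}^{\lambda_1}\frac{m_\lambda E}{1-\lambda}\,d\xi
-\int_{-\infty}^{\lambda_2}\frac{P_1}{1-\lambda}\,d\xi\Big].
\label{eq:mass}
\end{equation}
We have $E/(1-\lambda)=(1+2\lambda\partial_\lambda)K$, and one integration by
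parts gives $P_1/(1-\lambda)=(1+2\lambda\partial_\lambda)P_0$. Regard $\Pi$ as a
function of $(\lambda_1,\lambda_2)$ with $m,m'$ fixed, and let a dot denote
$d/dr$ at $r=1$ along $(r\lambda_1,r\lambda_2)$. Both $d\xi$ and $m_\lambda$ are
unchanged when $\lambda,\lambda_1,\lambda_2$ are scaled together. So
eqs.~\ref{eq:Pi} and \ref{eq:mass} give
\begin{equation}
\pi M=\gamma(\Pi+2\dot\Pi)=2\gamma\dot\Pi .
\label{eq:dot}
\end{equation}

\subsection{Counting the modules}

Let $\kappa=\sin^2\theta$, $\KK=K(\kappa)$, $\KK'=K(1-\kappa)$ and
$\tau=i\KK'/\KK$, taking limits from $a>0$ when $a=0$. We use the following
standard facts \cite{BB}. As $\IM\kappa\ge0$, we have $0\le\RE\tau\le1$, and
$\RE\kappa=\frac12$ corresponds to $|\tau|=1$. Moreover
\begin{equation}
\frac{1-\kappa}{\kappa}=\frac{\vartheta_4^4}{\vartheta_2^4},\qquad
\KK=\frac\pi2\vartheta_3^2,\qquad
\frac{d\tau}{d\kappa}=\frac{\pi}{4i\kappa(1-\kappa)\KK^2}.
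\label{eq:modular}
\end{equation}
In particular eq.~\ref{eq:R} reads $R=|\vartheta_4/\vartheta_2|^4$. The appendix
shows that, for all admissible $a,b$,
\begin{equation}
\int_{\lambda_2}^{\lambda_1}K\,d\xi=2|\KK|^2,\quad
\int_{\lambda_2}^{0}K\,d\xi=2|\KK|^2\RE\tau,\quad
\int_{-\infty}^{\lambda_2}P_0\,d\xi=|\KK|^2|\tau-1|^2 .
\label{eq:three}
\end{equation}
Put $n=m+m'-1\ge2$, so that $m=\lceil n/2\rceil$. In both cases of
eq.~\ref{eq:mm} we obtain
\[
\Pi=|\KK|^2\big(n-|\tau-e_n|^2\big).
\]
Thus eq.~\ref{eq:Pi} says precisely that $\tau\in Z_n$. Next,
$\dot\theta=\frac14(\tan2a+i\tanh2b)=\sin2\theta/4\gamma$. Hence
$\gamma\dot\kappa=\kappa(1-\kappa)$ and $\gamma\dot\tau=\pi/4i\KK^2$. Equation
\ref{eq:dot} becomes
\[
\pi M=-4|\KK|^2\RE\Big[\overline{(\tau-e_n)}\,\frac{\pi}{4i\KK^2}\Big]
=\pi\IM\big[(\tau-e_n)\KK/\overline{\KK}\big],
\]
which is eq.~\ref{eq:M}.

The optimal measures, and with them $\beta$ and $\tau$, depend continuously on
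$R$. On $Z$ the function $|\vartheta_4/\vartheta_2|^4$ is continuous, equals $1$
only at $\tau=i$, and tends to infinity at the far end. The map $R\mapsto\tau$
is a continuous right inverse of it. This map must therefore run through all of
$Z$ monotonically, which proves that $\tau$ is unique.

Since $M$ increases strictly and equals $\sqrt n$ at the corner of height
$\sqrt n$, we have $n-1<M^2<n$ inside $Z_n$. There
$m=\lceil n/2\rceil=\lceil M^2/2\rceil$. At the corner shared by $Z_n$ and
$Z_{n+1}$, the number of atoms is $\lceil n/2\rceil$ or $\lceil(n+1)/2\rceil$.
It is the former, because $\nu_R$ is a limit of measures with
$\lceil n/2\rceil$ atoms. This completes the proof of Theorem 2.

\section{Comparison with the fuzzy memory}

\paragraph{Geometric rates:}
The logarithms of $N$ geometric rates are equally spaced, so their limiting
distribution is uniform on an interval or is a single atom. By Theorems 1 and 2,
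no choice of the ratio is asymptotically optimal when $R>3+2\sqrt2$. The
relative loss does vanish for very long ranges. A uniform density slightly above
$1/\pi$, on an interval slightly longer than $[-\ell,\ell]$, is a cover of mass
$(1+o(1))\ln R/\pi$ as $R\to\infty$.

\paragraph{Best readout of a given grid:}
Suppose a readout may use any finite set of the rates $q^j$, where $q=1+c$. Over
the whole grid $\omega g(\omega)=\pi/\ln q+O(1)$, and all but a fraction
$O(1/C)$ of this comes from rates in $[\omega/C,C\omega]$. Lemmas 1 and 2 give
\begin{equation}
\sigma(t)=(1+o(1))\,c\qquad\text{as }c\to0,
\label{eq:grid}
\end{equation}
uniformly in $t$. Shankar and Howard chose to equate the smear with the node
spacing in order to balance redundancy against loss. By eq.~\ref{eq:grid}, that
target is asymptotically the least smear the grid permits, including the
constant.

\paragraph{Discretized derivative:}
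Their readout does not reach this target. On the geometric grid their derivative
matrix is
\[
[\mathrm D]=\frac{(\mathsf E-1)(1+q^2\mathsf E^{-1})}{(q^2-1)\,s},
\qquad(\mathsf Ef)(s)=f(qs),
\]
with the division by $s$ applied last. The window is proportional to
$(-[\mathrm D])^ke^{-su}$, and so to
$\prod_{j=0}^{k-1}(1+q^{j+2}\mathsf E^{-1})(1-q^{-j}\mathsf E)\,e^{-su}$. It is
nonnegative, because $\prod_j(1-q^{-j}\mathsf E)$ is a positive multiple of
$(-1)^k$ times a $k$-th divided difference. Since
$-[\mathrm D]s^{-r}=h_rs^{-r-1}/(q^2-1)$ with $h_r=(1-q^{-r})(1+q^{r+2})$, the
$r$-th moment of the window is proportional to $r!\,s^{-r}h_{r+1}\cdots h_{r+k}$.
Minimizing the integral in eq.~\ref{eq:smear} over $t$, and using
$h_{r+1}>qh_r$, we find the squared smear
\begin{equation}
1-\frac{h_2\,h_{k+1}}{2h_1h_{k+2}}\;>\;1-\frac{1+q^4}{2q^2(q^2-q+1)}\;=\;c+O(c^2).
\end{equation}
However large $k$ is, the smear stays above roughly $\sqrt c$. For the values
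$c=1$, $k=8$ used in \cite{SH} it is $0.54$, against $0.32$ for the exact
derivative.

\section{Discussion}

Scale invariance of a memory does not require scale invariance of the nodes that
support it. The windows of section~3 are asymptotically dilates of one shape
throughout $[1,R]$, although the fast nodes beneath them have only a few
distinct time constants. Those time constants are also shorter than the lags
they represent by a factor of order $N$.

\subsection{Networks with concentrated windows}

The case $R=1$ has been studied in applied probability, where windows are called
matrix exponential densities. Aldous and Shepp \cite{AS} proved that the
absorption time of a Markov chain with $N$ transient states has squared
coefficient of variation at least $1/N$. Equality holds for the gamma density,
the window of the undiscretized fuzzy memory. M\'esz\'aros and Telek \cite{MT}
allowed signed weights with real eigenvalues and found numerically a decay with
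exponent about $1.85$. Theorem 1 with $R=1$ shows that the minimum over all real
spectra is $(\pi^2+o(1))/N^2$. We know of no earlier result of this kind for a
range of lags.

A single module spans the same readouts as the gamma memory of de Vries and
Principe \cite{dVP}. Shankar \cite{Shankar} observed numerically that
discretizing the derivative widens the window, an effect that section~5 makes
exact. Recent work on decay rates concerns a different objective, the
approximation of a power law kernel. For that objective Cao \cite{Cao} shows
that geometric spacing achieves the optimal exponential rate, and Song
\cite{Song} determines the order of the forecast error.

The covering problem is a game with a bell shaped kernel. Karlin \cite{Karlin}
established uniqueness and finite support of optimal strategies for such games,
and the opening of section~4 is his kind of zero counting. To our knowledge the
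identity \ref{eq:identity}, the value of the game and the exact number of atoms
are new. Reading an algebraic identity off the double zeros of an extremal
function goes back to Chebyshev and Zolotarev \cite{Akhiezer}. Equation
\ref{eq:Pi} is an instance of the classical principle that an algebraic curve on
a surface forces a relation among its periods. The bound $|W|\le|B|$ and the
formula \ref{eq:W} are standard tools of rational approximation \cite{Walsh}.

\subsection{Open Issues}

Theorem 1 takes $N\to\infty$ with $R$ fixed, and does not identify the best bank
for small $N$. It also assumes real decay rates. For a single lag, numerical
work indicates that oscillating nodes do better \cite{HHT}. Our criterion is the
accuracy of timing, and we make no claim that the same bank minimizes
forecasting error.

We have not modelled noise. With independent integrators, noise limits the
resolution of any Laplace inversion severely \cite{MP}. In the chain of
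eq.~\ref{eq:chain} the readout weights of section~3 have Euclidean norm
$\|w\|_2=O(\sqrt N)$, so the construction does not rely on large cancelling
weights. Whether the optimal rates remain modular under an explicit noise budget
is open.

\section{Conclusion}

With $N$ leaky integrators, averages of the past can be formed at all lags
between $1$ and $R$ with a relative smear of $\pi M(R)/N$, and asymptotically no
smaller smear is possible. The constant is close to $\ln16R$ and is given
exactly by eq.~\ref{eq:M}. To reach it, the decay rates must gather into
$\lceil M(R)^2/2\rceil$ modules.

\section*{Appendix: Three integrals of elliptic integrals}
\renewcommand\theequation{A\arabic{equation}}
\setcounter{equation}{0}

We prove eq.~\ref{eq:three} for $a,b>0$. The cases $a=0$ and $b=0$ follow by
continuity. Let
\[
J(u,v)=\int_0^\pi K\big(u\cos^2\tfrac\alpha2+v\sin^2\tfrac\alpha2\big)\,d\alpha ,
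\]
so that $J(\lambda_2,\lambda_1)=\int_{\lambda_2}^{\lambda_1}K\,d\xi$. The
function $\frac2\pi K(\lambda)$ is the Legendre function of degree $-\frac12$ at
$1-2\lambda$. Integrating the addition theorem for Legendre functions
\cite[\S14.18]{DLMF} gives
\begin{equation}
J\big(\sin^2(\theta_1-\theta_2),\,\sin^2(\theta_1+\theta_2)\big)
=2K(\sin^2\theta_1)\,K(\sin^2\theta_2)
\label{eq:product}
\end{equation}
for $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2<\pi/2$.

Put $\theta_{1,2}=a\pm\delta/2$. Continue $\delta$ from the interval $(0,2a)$ to
the point $2ib$ through the region $0<\RE\delta<2a$, $\IM\delta>0$, where
$\sin^2\delta$ lies in the upper half plane. This gives the first integral,
\begin{equation}
J(\lambda_2,\lambda_1)=2\big|K\big(\tfrac{1-\zeta}2\big)\big|^2=2|\KK|^2,\qquad
\zeta=\cos2\theta=\sqrt{(1-\lambda_1)(1-\lambda_2)}-i\sqrt{-\lambda_1\lambda_2}.
\label{eq:first}
\end{equation}

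Next replace $\theta_1$ by $\pi/2-\theta_1$ in eq.~\ref{eq:product}, and
continue in the same way. We obtain
$\int_{\lambda_2}^{\lambda_1}K(1-\lambda-i0)\,d\xi=2\KK'\overline{\KK}$. The
imaginary part of $K(1-\lambda-i0)$ is $0$ for $\lambda>0$ and $-K(\lambda)$ for
$\lambda<0$. Since $\KK'\overline{\KK}=-i\tau|\KK|^2$, taking imaginary parts
gives the second integral.

For the third, let $A=\lambda_1-\lambda_2=|\sin2\theta|^2$. Insert the
definition of $P_0$ and integrate over $\lambda$ first, using
$\int_0^\infty[y(y+A)(y+A')]^{-1/2}dy=2A^{-1/2}K(1-A'/A)$. With
$v=\sin\frac\alpha2$ this gives
\[
\int_{-\infty}^{\lambda_2}P_0\,d\xi
=A^{-1/2}J\Big(\frac{\lambda_1-1}A,\frac{\lambda_1}A\Big)
=\frac2{|\sin2\theta|}\,\Big|K\Big(\frac{1-i\cot2\theta}2\Big)\Big|^2 .
\]
The last step is eq.~\ref{eq:first} with the new endpoints, for which $\zeta$
becomes the conjugate of $i\cot2\theta$. Finally, for $\IM\zeta<0$ the Legendre
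function of the second kind satisfies
\[
Q_{-1/2}(\zeta)=K\big(\tfrac{1+\zeta}2\big)+iK\big(\tfrac{1-\zeta}2\big)
=\sqrt2\,(\zeta^2-1)^{-1/4}K\Big(\frac{1-\zeta/\sqrt{\zeta^2-1}}2\Big),
\]
the second equality being Whipple's formula \cite[\S\S14.5, 14.9, 14.23]{DLMF}.
Here $\zeta/\sqrt{\zeta^2-1}$ has positive real part and equals $i\cot2\theta$.
The third integral is therefore $|\KK'+i\KK|^2=|\KK|^2|\tau-1|^2$.

\begin{thebibliography}{99}
\bibitem{SH} K. H. Shankar and M. W. Howard, Optimally fuzzy temporal memory,
J. Mach. Learn. Res. \textbf{14}, 3785 (2013); arXiv:1211.5189.
\bibitem{Walsh} J. L. Walsh, \emph{Interpolation and Approximation by Rational
Functions in the Complex Domain} (American Mathematical Society, 1935).
\bibitem{BB} J. M. Borwein and P. B. Borwein, \emph{Pi and the AGM} (Wiley, 1987).
\bibitem{Bohman} H. Bohman, Approximate Fourier analysis of distribution
functions, Ark. Mat. \textbf{4}, 99 (1960).
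\bibitem{AS} D. Aldous and L. Shepp, The least variable phase type distribution
is Erlang, Stochastic Models \textbf{3}, 467 (1987).
\bibitem{MT} A. M\'esz\'aros and M. Telek, Concentrated matrix exponential
distributions with real eigenvalues, Probab. Engrg. Inform. Sci. \textbf{36} (2022).
\bibitem{dVP} B. de Vries and J. C. Principe, The gamma model: a new neural
model for temporal processing, Neural Networks \textbf{5}, 565 (1992).
\bibitem{Shankar} K. H. Shankar, Generic construction of scale-invariantly
coarse grained memory, arXiv:1406.3185 (2014).
\bibitem{Cao} Y. Cao, Optimal decay spectra for linear recurrences,
arXiv:2604.07658 (2026).
\bibitem{Song} Y. Song, The cost of long memory: state, context, and stability
complexity in sequence models, arXiv:2610.08816 (2026).
\bibitem{Karlin} S. Karlin, On games described by bell shaped kernels, in
\emph{Contributions to the Theory of Games III} (Princeton University Press, 1957).
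\bibitem{Akhiezer} N. I. Akhiezer, \emph{Elements of the Theory of Elliptic
Functions} (American Mathematical Society, 1990).
\bibitem{HHT} G. Horv\'ath, I. Horv\'ath and M. Telek, High order concentrated
matrix-exponential distributions, Stochastic Models \textbf{36}, 176 (2020).
\bibitem{MP} J. G. McWhirter and E. R. Pike, On the numerical inversion of the
Laplace transform and similar Fredholm integral equations of the first kind,
J. Phys. A \textbf{11}, 1729 (1978).
\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, chapter 14.
\end{thebibliography}

\end{document}
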